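\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{rk}{Remark}
\newtheorem*{ex}{Example}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title{Restricted Chebyshev Polynomials for Subsets of the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A restricted Chebyshev polynomial for a compact set $K$ has the least max-norm on $K$ among the monic polynomials of degree $N$ whose roots all belong to $K$. We bound this norm for every real set of positive capacity. In particular, it is $O(\cp(K)^N)$ for every real Parreau--Widom set. For a finite union of intervals and a continuous positive weight, we find the asymptotics of the norms and of the polynomials. The Blaschke products of the unrestricted theory are replaced by singular inner functions, whose masses come from roots with multiplicity of order $\sqrt N$ at endpoints of the gaps.
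\end{abstract}

\section{Introduction}

Let $K\subseteq\bR$ be a compact set of positive logarithmic capacity, and let $w$ be a continuous and positive function on $K$. An $N$th \emph{restricted} Chebyshev polynomial $\cR_N^{K,w}$ is a minimizer in
\be
r_N^{K,w}:=\min\Big\{\|P/w\|_K:\ P(x)=x^N+\cdots\text{ has all its roots in }K\Big\},
\ee
where $\|\cdot\|_K$ is the max-norm. We omit $w$ when $w=1$, and we write $t_N^K$ for the unweighted minimum with no condition on the roots. Foucart and Lasserre \cite{FL} compute restricted Chebyshev polynomials for
\be\label{K}
K=\bigcup_{\ell=1}^L[a_\ell,b_\ell],\qquad -1=a_1<b_1<a_2<\cdots<a_L<b_L=1.
\ee
The problem is not convex, and their procedure solves $2^{L-1}$ semidefinite programs, one for each pattern of signs on the gaps. This article determines how much the restriction costs and what the minimizers look like.

Without the restriction, both questions have been answered. Let $g$ be the Green function of $\overline\bC\setminus K$ with pole at infinity. The \emph{height} of a gap, i.e., of a bounded component of $\bR\setminus K$, is the supremum of $g$ over it. We list the heights as $g_1\ge g_2\ge\cdots$, padding with zeros, and put $G_N=g_1+\cdots+g_N$.\footnote{If the heights cannot be listed in this way, $G_N$ is the supremum of the sums of at most $N$ of them.} The regular sets with $G_\infty<\infty$ are the Parreau--Widom sets; they include all sets that are homogeneous in the sense of Carleson. After work of Widom \cite{Wid} and Totik \cite{Tot09} on the sets \eqref{K}, Christiansen, Simon, and Zinchenko \cite{CSZ} proved the Totik--Widom bound
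\be\label{TW}
t_N^K\le 2e^{G_\infty}\cp(K)^N,
\ee
see \cite[Theorem 3.1]{DZ} for irregular sets. The asymptotics of $t_N^K$ and of the minimizers are described by Blaschke products with at most one zero in each gap \cite{Wid,Peh,CSZ,CSYZ}.

The restriction forbids exactly these zeros, and the alternation theorem behind \eqref{TW} no longer applies. Fekete's classical argument \cite{Fek} gives $r_N^K\le(N+1)t_N^K$, and moving roots to the nearest endpoints gives $r_N^K\le2^{L-1}t_N^K$. Neither yields a bounded factor for a set with infinitely many gaps. Other constraints on the roots have been treated for one arc or one interval \cite{MR,Pes}. The cost of a prescribed multiple root on the circle was studied in \cite{LSV}, and \cite{Tot12} shows that $k$ excess roots on an arc of a curve cost a factor $\exp(ck^2/N)$. We know of no earlier analog of \eqref{TW} for $r_N^K$, and of no asymptotic formula for it on a general union of intervals.

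Our first result, Theorem \ref{ThmTW}, is that
\be\label{Main1}
r_N^K\le Ce^{CG_N}\cp(K)^N
\ee
for every $K$ and every $N$, with an absolute constant $C$. The proof starts from an equioscillating product in which half of the roots are lifted off the real line. The price of the lifting is controlled by the entropy of the equilibrium measure. The lifted roots then leave enough room to move all roots into $K$ by a multiscale rounding.

Our second result, Theorems \ref{ThmNorm} and \ref{ThmRoots}, gives the asymptotics for the sets \eqref{K} and all weights. The norm is found by solving a closest vector problem in dimension $L-1$. In the unweighted case, if $m_N(e)$ is the multiplicity of an endpoint $e$ as a root of $\cR_N^K$, then
\be\label{Main2}
r_N^K=2\cp(K)^N\exp\Big(\sum_e\frac{m_N(e)^2}{N}+o(1)\Big),
\ee
and the numbers $m_N(e)^2/N$ asymptotically solve an explicit linear system. As soon as $L\ge2$, some multiplicity is of order $\sqrt N$ for infinitely many $N$. By contrast, all roots of an unrestricted Chebyshev polynomial are simple.

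\section{Restricted Chebyshev numbers for compact sets}\label{SecTW}

We begin with some standard facts about a set $K$ as in \eqref{K}, see \cite{Wid,SY}. Put $R(x)=\prod_\ell(x-a_\ell)(x-b_\ell)$ and $\Lambda=\prod_{j=1}^{L-1}[b_j,a_{j+1}]$. For $\lambda\in\Lambda$, the formula
\be\label{omlam}
d\omega_\lambda(x)=\frac{\prod_j|x-\lambda_j|}{\pi\sqrt{|R(x)|}}\,dx,\qquad x\in K,
\ee
defines a probability measure with Cauchy transform $\prod_j(z-\lambda_j)/\sqrt{R(z)}$. The equilibrium measure is $\omega=\omega_c$, where $c_j$ is the point at which $g$ is maximal on the $j$th gap, and
\be\label{pot}
\int\log|z-x|\,d\omega(x)=g(z)+\log\cp(K),\qquad z\in\bC.
\ee
By the maximum principle, if $g\le a$ on a compact set $K'\supseteq K$, then $\cp(K')\le e^a\cp(K)$. The choice $K'=[-1,1]$ gives $\cp(K)\ge e^{-g_1}/2$. Thus \eqref{omlam} and \eqref{pot} yield the entropy bound
\be\label{Ent}
\int\log\frac{d\omega}{dx}\,d\omega=\sum_jg(c_j)-\log(\pi\cp(K))\le2G_\infty.
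\ee

In this section, $C$ and the constants implied by $\lesssim$ are absolute. The first step replaces real multiplicities by integer ones. It uses error feedback, as in sigma-delta quantization \cite{DD}, separately at each dyadic scale.

\begin{prop}\label{PropRound}
There is an absolute integer $M\ge1$ with the following property. Let $x_0<\cdots<x_m$, $m\ge1$, and put $\Delta_i=x_{i+1}-x_{i-1}$, where $x_{-1}=x_0$ and $x_{m+1}=x_m$. If $\sigma_0,\ldots,\sigma_m\ge M$ have an integer sum $n$, then some monic polynomial $P$ of degree $n$, with all its roots among the $x_i$, satisfies
\be
|P(x)|\le C\prod_{i=0}^m|x-x_i-\imath\Delta_i|^{\sigma_i},\qquad x\in[x_0,x_m].
\ee
\end{prop}

\begin{proof}
Call the $x_i$ nodes and the intervals $[x_{k-1},x_k]$ cells. Given a point $x\in[x_0,x_m]$ which is not a node and a cell $J$, let $d_J$ be the distance from $x$ to the nearer endpoint of $J$, and let $\phi_J=\log(1+|J|^2/d_J^2)$. We shall find integers $\kappa_i$ with sum $n$ such that, for all such $x$,
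\be\label{Goal}
|\kappa_i-\sigma_i|\le C_0,\qquad\sum_i(\kappa_i-\sigma_i)\log|x-x_i|\le C_0\Big(1+\sum_J\phi_J\Big),
\ee
with $C_0$ absolute. Since $\sum_J\phi_J\le2\sum_i\log(1+\Delta_i^2/(x-x_i)^2)$, it then suffices to take $M\ge4C_0$ and $P(x)=\prod_i(x-x_i)^{\kappa_i}$.

\emph{Construction.} Let $s$ run downward through the integer powers of two with $\frac12\min|J|<s\le\max|J|$. At scale $s$, a cell is \emph{long} if $|J|\ge s$ and \emph{short} otherwise. Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. We define, from left to right, a continuous function $D_s$ which is zero on $(-\infty,x_0]$, affine on each cell, and constant on $[x_m,\infty)$.
\begin{enumerate}
\item[(i)] On a cell with $|J|\ge2s$, the function $D_s$ is constant.
\item[(ii)] On a cell $J=[x_{k-1},x_k]$ with $s\le|J|<2s$, its slope is chosen so that
$\sigma_0+\cdots+\sigma_{k-1}+\sum_{s'\ge s}D_{s'}'$ is an integer on $J$. The slope is taken in $[-1,0]$ if $D_s(x_{k-1})\ge0$ and in $[0,1]$ otherwise.
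\item[(iii)] Let $[\alpha,\beta]$ be a maximal run of short cells. If $\beta-\alpha<s$ or $D_s(\alpha)=0$, then $D_s$ is constant on it. Otherwise we call the run a \emph{ramp}, and $D_s$ agrees at its nodes with $t\mapsto D_s(\alpha)\chi((t-\alpha)/s)$.
\end{enumerate}
These rules keep $|D_s|\le2s$. Each ramp starts at the right endpoint of a long cell. Moreover, a point of $[x_0,x_m]$ where $D_s\ne0$ is within distance $2s$ of a long cell.

We define the $\kappa_i$ by $\sum_i(\kappa_i-\sigma_i)\delta_{x_i}=\sum_sD_s''$. Their sum is $n$. Their partial sums are integers by (i) and (ii), so they are integers.

The smooth function interpolated on a ramp has second derivative $O(1/s)$, and its first derivative vanishes at $\alpha$ and from $\alpha+s$ on. Consequently,
\be\label{Jumps}
|D_s''|\lesssim\sum_{J}\eps_{s,J}\sum_{t\in\partial J}\delta_t,
\ee
where $\eps_{s,J}=1$ for the cells in (ii), $\eps_{s,J}=|J|/s$ for the cells of a ramp $[\alpha,\beta]$ contained in $[\alpha,\alpha+2s]$, and $\eps_{s,J}=0$ otherwise. As $\sum_s\eps_{s,J}\le3$, the first part of \eqref{Goal} follows.

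For the second part, we integrate against $D_s''$ the decomposition
\[
\log|x-t|=k_s(x-t)-\frac12\log\Big(1+\frac{s^2}{(x-t)^2}\Big),\qquad k_s(u):=\frac12\log(u^2+s^2).
\]
We shall use the following estimate, which is checked separately for $d_J\ge|J|$ and $d_J<|J|$:
\be\label{Dyadic}
\sum_{s\le|J|}\psi_{s,J}\lesssim\phi_J,\qquad\text{where }\psi_{s,J}:=\min\Big\{1,\frac{s}{d_J},\frac{s|J|}{d_J^2}\Big\}.
\ee

\emph{The singular part.} By \eqref{Jumps}, we must bound $\sum_{s,J}\eps_{s,J}\log(1+s^2/d_J^2)$. A cell in (ii) contributes at most $\phi_J$. For a cell in a ramp, we have $(x-t)^2\le2(d_J^2+|J|^2)$ for $t\in J$, whence
\[
\log\Big(1+\frac{s^2}{d_J^2}\Big)\le\phi_J+\log\Big(1+\frac{s^2}{d_J^2+|J|^2}\Big)\le\phi_J+\frac1{|J|}\int_J\log\Big(1+\frac{2s^2}{(x-t)^2}\Big)dt.
\]
The terms $\eps_{s,J}\phi_J$ add up to at most $3\sum_J\phi_J$. The integral terms of one ramp add up to at most
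\[
\frac1s\int_\alpha^{\alpha+2s}\log\Big(1+\frac{2s^2}{(x-t)^2}\Big)dt\lesssim\min\Big\{1,\frac{s^2}{(x-\alpha)^2}\Big\}\le\psi_{s,J'},
\]
where $J'$ is the long cell ending at $\alpha$. By \eqref{Dyadic}, the singular part is $O(\sum_J\phi_J)$.

\emph{The smooth part.} Two integrations by parts turn it into $\sum_s\int k_s''(x-t)D_s(t)\,dt$. Here $|k_s''(u)|\le1/(u^2+s^2)$ and $\int k_s''=0$. Let $d=\min_Jd_J$. If $s\le d$, then $D_s$ is constant on $[x-d,x+d]$ by (i). Subtracting this constant shows that the integral is $O(s/d)$, so these scales contribute $O(1)$.

If $s>d$, we integrate $2s/((x-t)^2+s^2)$ over the set where $D_s\ne0$. The $2s$-neighborhood of a long cell $J$ contributes $O(\psi_{s,J})$. This is clear if $d_J\le4s$, which covers the case $x\in J$. If $d_J>4s$, it holds because the neighborhood has length at most $5|J|$ and is at distance at least $d_J/2$ from $x$.

There remains the half-line $[x_m,\infty)$, which contributes $O(\min\{1,s/(x_m-x)\})$ when $D_s(x_m)\ne0$. The scales $s\le x_m-x$ give $O(1)$ in total. If $s>x_m-x$ and $D_s(x_m)\neq0$, then some long cell has $d_J\le3s$, so the contribution is again $O(\psi_{s,J})$. Now \eqref{Dyadic} completes the proof of \eqref{Goal}.
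\end{proof}

The second step produces the nodes. Given $-1\le\xi_1\le\cdots\le\xi_m\le1$, we put $\xi_k=-1$ for $k\le0$ and $\xi_k=1$ for $k>m$, and we consider
\be\label{F}
F_\xi(x)=\prod_{k=1}^m|x-\xi_k|\,|x-\xi_k-\imath y_k|,\qquad y_k:=4(\xi_{k+3}-\xi_{k-3}).
\ee
We choose $\xi$ to make $F_\xi$ equioscillate, in the spirit of Fenton's theorem on sums of translates \cite{Fen}.

\begin{prop}\label{PropEqui}
For $K$ as in \eqref{K} and $m\ge1$, there are points $-1=x_0<\xi_1<x_1<\cdots<\xi_m<x_m=1$, with all the $x_k$ in $K$, such that
\be
\log\|F_\xi\|_K\le2m\log\cp(K)+C(1+G_m).
\ee
\end{prop}

\begin{proof}
The admissible $\xi$ form a simplex with coordinates $\xi_{k+1}-\xi_k$, $k=0:m$. Let $t_k(\xi)$ be the maximum of $F_\xi$ on $K\cap[\xi_k,\xi_{k+1}]$, or zero if this set is empty. Since $F_\xi$ vanishes at $\xi_1,\ldots,\xi_m$, the function $t_k$ is continuous, and it vanishes when $\xi_k=\xi_{k+1}$. Hence every $\xi$ belongs to one of the closed sets $\{t_k=\max_jt_j\}$ for which $\xi_{k+1}>\xi_k$. By the Knaster--Kuratowski--Mazurkiewicz lemma, these $m+1$ sets have a common point $\xi$. This gives interlacing points $x_k\in K$ with $F_\xi(x_k)=t:=\|F_\xi\|_K$. By monotonicity outside $[\xi_1,\xi_m]$, we have $x_0=-1$ and $x_m=1$.

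Write $\log F_\xi(x)=\sum_jf_j(x-\xi_j)$ with $f_j(u)=\log|u|+\frac12\log(u^2+y_j^2)$. For $u\neq0$, we have $f_j''(u)\le-u^{-2}+(u^2+y_j^2)^{-1}\le0$. So the sum over $j\ne k$ is concave on $J_k=[x_{k-1},x_k]$. It is at least $\log t-f_k(|J_k|)$ at both endpoints, hence on all of $J_k$. Therefore
\[
\log F_\xi(x)\ge\log t-2\log\frac{|J_k|}{|x-\xi_k|},\qquad x\in J_k.
\]
Since $|J_k|\le y_k$, we obtain, almost everywhere on $[-1,1]$,
\be\label{Pointwise}
\log t\le2\sum_{k=1}^m\log|x-\xi_k|+3\Phi(x),\qquad\Phi(x):=\frac12\sum_{k=1}^m\log\Big(1+\frac{y_k^2}{(x-\xi_k)^2}\Big).
\ee

We claim that $\Phi$ is exponentially integrable. Indeed,
\[
\Phi(x)=\sum_{k=1}^m\int_0^{y_k}\frac{y\,dy}{(x-\xi_k)^2+y^2}
\]
is $\pi$ times the Poisson balayage of the length measure on the segments $[\xi_k,\xi_k+\imath y_k]$. The mass of this measure in the square above an interval $I$ is $\sum_{\xi_k\in I}\min\{y_k,|I|\}$. This is at most $30|I|$, because $[\xi_{k-3},\xi_{k+3}]\subseteq I$ for all but at most six of these indices. The BMO norm of the balayage of a Carleson measure is at most an absolute multiple of its Carleson constant \cite[Theorem VI.1.6]{Gar}. In addition, $\int_\bR\Phi=\pi\sum y_k\le48\pi$. So the John--Nirenberg inequality \cite[Theorem VI.2.1]{Gar} gives $\int_{-1}^1e^{c_0\Phi}dx\le C$ with an absolute $c_0>0$.

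Now let $K^*$ be obtained from $K$ by filling all but the $m$ highest gaps. Let $\omega^*$ be its equilibrium measure and $g^*\le g$ its Green function. Jensen's inequality and \eqref{Ent} for $K^*$ give
\[
c_0\int\Phi\,d\omega^*\le\log\int_{-1}^1e^{c_0\Phi}dx+\int\log\frac{d\omega^*}{dx}\,d\omega^*\le C+2G_m.
\]
A gap of $K$ contains at most one $\xi_k$, so $\sum_kg^*(\xi_k)\le G_m$. Finally, $g\le g_{m+1}$ on $K^*$, so $m\log\cp(K^*)\le m\log\cp(K)+G_m$. It remains to integrate \eqref{Pointwise} against $\omega^*$ and to use \eqref{pot} for $K^*$.
\end{proof}

We join the two steps by moving roots while keeping their center of mass, a device familiar from the discretization of potentials \cite{TV,AN}.

\begin{thm}\label{ThmTW}
There is an absolute constant $C$ such that, for every compact set $K\subseteq\bR$ of positive capacity and every $N\ge1$,
\[
r_N^K\le Ce^{CG_N}\cp(K)^N.
\]
In particular, $r_N^K/\cp(K)^N$ is bounded for every Parreau--Widom set $K\subseteq\bR$.
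\end{thm}

\begin{proof}
Assume first that $K$ is as in \eqref{K}. Write $N=4Mm+n_0$ with $0\le n_0<4M$. On $K$, the factor $(x-1)^{n_0}$ is bounded by $(4e^{g_1})^{4M}\cp(K)^{n_0}$. So we may assume that $N=4Mm$ with $m\ge1$.

Take $\xi_k$, $y_k$, $x_k$ from Proposition \ref{PropEqui}, and put $x_k=-1$ for $k<0$ and $x_k=1$ for $k>m$. Let $\xi_k'$ be a point of $K$ nearest to $\xi_k$. Its mirror image $\eta_k=2\xi_k-\xi_k'$ lies in $[x_{k-1},x_k]$. Put $z_k=\eta_k+\imath y_k/2$. For $x\in K$, we have $|\xi_k'-\xi_k|\le|x-\xi_k|$. Hence $|x-\xi_k'||x-\eta_k|\le(x-\xi_k)^2$ and $|x-\xi_k'|\le2|x-\xi_k|$, so that
\be\label{Mirror}
|x-\xi_k'|\,|x-z_k|\le|x-\xi_k|\,|x-\xi_k-\imath y_k|,\qquad x\in K.
\ee

For $i=1:m-1$, the point $\eta_i+\eta_{i+1}-x_i$ lies in $[x_{i-1},x_{i+1}]$. So there is a probability measure $\mu_i$ on $\{x_{i-1},x_i,x_{i+1}\}$ with mass $1/2$ at $x_i$ and with mean $(\eta_i+\eta_{i+1})/2$. Put $Y=x_{i+2}-x_{i-2}$, $d=(\eta_{i+1}-\eta_i)/2\le Y$, and $u=x-(\eta_i+\eta_{i+1})/2$. The variance of $\mu_i$ is at most $Y^2$, and $\Delta_{i-1},\Delta_i,\Delta_{i+1}\le Y$. The inequality between geometric and arithmetic means gives
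\[
\prod_j|x-x_j-\imath\Delta_j|^{2\mu_i(\{x_j\})}\le u^2+2Y^2.
\]
On the other hand, interlacing shows that $y_i,y_{i+1}\ge4Y$, and so
\[
|x-z_i|^2|x-z_{i+1}|^2\ge\big((u+d)^2+4Y^2\big)\big((u-d)^2+4Y^2\big)\ge(u^2+4Y^2-d^2)^2\ge(u^2+2Y^2)^2.
\]
At the two ends, $|x-x_0-\imath\Delta_0|\le2|x-z_1|$ and $|x-x_m-\imath\Delta_m|\le2|x-z_m|$.

Define the $\sigma_j$ by $\sum_j\sigma_j\delta_{x_j}=M\delta_{x_0}+2M\sum_i\mu_i+M\delta_{x_m}$. They are at least $M$ and their sum is $2Mm$. Multiplying the above inequalities, we get
\[
\prod_j|x-x_j-\imath\Delta_j|^{\sigma_j}\le4^M\prod_k|x-z_k|^{2M}.
\]
With $P$ from Proposition \ref{PropRound}, the monic polynomial $P(x)\prod_k(x-\xi_k')^{2M}$ has degree $N$ and has all its roots in $K$. By \eqref{Mirror}, its norm on $K$ is at most $C\|F_\xi\|_K^{2M}$. Proposition \ref{PropEqui} now gives the result for the sets \eqref{K}, and hence for their affine images.

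For a general $K$, let $K_\eps$ be its closed $\eps$-neighborhood in $\bR$, which is a finite union of intervals. Distinct gaps of $K_\eps$ lie in distinct gaps of $K$, and its Green function is at most $g$. Thus $r_N^{K_\eps}\le Ce^{CG_N}\cp(K_\eps)^N$. As $\eps\to0$, we have $\cp(K_\eps)\to\cp(K)$, and a subsequence of the minimizers converges to a monic polynomial of degree $N$ with all its roots in $K$.
\end{proof}

\begin{rk}
The exponential dependence on the heights cannot be improved. For a set \eqref{K} whose intervals have rationally independent equilibrium masses, one has $\limsup t_N^K/\cp(K)^N=2e^{G_\infty}$, see \cite{Wid,CSZ3}. For these sets, $\log\sup_N(r_N^K/\cp(K)^N)$ is therefore comparable to $1+G_\infty$, uniformly in $L$. We have not determined the best constants, but the example at the end of Section \ref{SecRoots} shows that those of \eqref{TW} do not suffice.
\end{rk}

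\section{Restricted Chebyshev numbers for unions of intervals}\label{SecNorm}

From now on, $K$ is as in \eqref{K}, the weight $w$ is fixed, and constants may depend on both. We write $r_N$ for $r_N^{K,w}$ and $\cR_N$ for any minimizer. For a continuous function $V$ on $K$, we write $\widehat V$ for its harmonic extension to $\overline\bC\setminus K$.

The Cauchy transform of $\omega_\lambda$ has purely imaginary boundary values inside $K$. Hence the potential $\int\log|x-t|\,d\omega_\lambda(t)$ takes a constant value $\gamma_\ell(\lambda)$ on $[a_\ell,b_\ell]$. For $\theta\in\bR^L$ with $\sum\theta_\ell=0$, we define
\be\label{E}
E(\theta)=\max_{\lambda\in\Lambda}E_\lambda(\theta),\qquad E_\lambda(\theta):=\sum_{\ell=1}^L\theta_\ell\gamma_\ell(\lambda)-\int\log w\,d\omega_\lambda.
\ee
The expression $E_\lambda(\theta)$ is affine in each $\lambda_j$, so the maximum may be taken over the $2^{L-1}$ vertices of $\Lambda$. The vector $\theta$ will record the excess of roots in each interval, and so it will range over the shifted lattice
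\be
\Theta_N=\Big\{\big(k_\ell-N\omega([a_\ell,b_\ell])\big)_{\ell=1:L}:\ k\in\bZ^L,\ k_1+\cdots+k_L=N\Big\}.
\ee

It is convenient to linearize in $\lambda$. Let $q(x)=\prod_j(x-c_j)$, and let $\cH$ be the space of functions $p/q$ on $K$, where $p$ is a real polynomial of degree less than $L$. It is spanned by the densities
\[
h_\lambda(x)=\frac{d\omega_\lambda}{d\omega}(x)=\prod_{j=1}^{L-1}\frac{x-\lambda_j}{x-c_j},\qquad\lambda\in\Lambda.
\]
If $p/q\ge0$ on $K$, then $p$ has a root in the closure of each gap. So the nonnegative elements of $\cH$ are exactly the nonnegative multiples of the $h_\lambda$. For $h\in\cH$, let $\gamma(h)\in\bR^L$ list the values of the potential of $h\,d\omega$ on the $L$ intervals. Fubini's theorem and \eqref{pot} give
\be\label{Fub}
\sum_\ell\omega([a_\ell,b_\ell])\gamma_\ell(h)=\log\cp(K)\int h\,d\omega.
\ee

Suppose that $\int h\,d\omega=0$ and that all entries of $\gamma(h)$ are equal. Then $h\,d\omega$ has zero mass and zero energy, so $h=0$ by \cite[Lemma I.1.8]{ST}. Counting dimensions, we see that $\gamma$ maps $\{h\in\cH:\int h\,d\omega=0\}$ onto $\bR^L$ modulo constant vectors. For $\theta\ne0$ with $\sum\theta_\ell=0$, there is thus such an $h$ with $\theta\cdot\gamma(h)>0$. Since $\theta\cdot\gamma(1)=0$, and since $1+\eps h$ is one of the $h_\lambda$ for small $\eps>0$, we conclude that
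\be\label{Coercive}
\max_{\lambda\in\Lambda}\theta\cdot\gamma(\lambda)>0.
\ee
In particular, $E(\theta)\to\infty$ as $|\theta|\to\infty$.

We first construct good polynomials with prescribed numbers of roots. The passage from an analytic function to its polynomial part follows Widom \cite{Wid}.

\begin{prop}\label{PropUp}
If $\theta_N\in\Theta_N$ converges to $\theta$ along a sequence of degrees, then $\limsup r_N/\cp(K)^N\le2e^{E(\theta)}$ along this sequence.
\end{prop}

\begin{proof}
Fix $\eps>0$ and consider the linear functional
\[
\Psi(h)=\int(\log w+E(\theta)+\eps)\,h\,d\omega-\theta\cdot\gamma(h),\qquad h\in\cH.
\]
It is positive on all nonzero nonnegative $h$. We claim that $\Psi(h)=\int fh\,d\omega$ for some continuous $f>0$. The functionals of this form make up an open convex cone in the dual of $\cH$. If $\Psi$ were outside it, separation would give $h\ne0$ with $\Psi(h)\le0\le\int fh\,d\omega$ for all continuous $f>0$. This forces $h\ge0$, a contradiction.

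So $V=\log w+E(\theta)+\eps-f$ satisfies $\int Vh\,d\omega=\theta\cdot\gamma(h)$ for $h\in\cH$. We approximate $V$ closely by a fixed real polynomial, and we correct its moments by adding a small element of $\cH$ depending on $N$. For large $N$, this gives functions $V_N$, real on $K$, analytic and uniformly bounded in a fixed neighborhood of $K$, such that
\be\label{VN}
V_N\le\log w+E(\theta)+\eps\ \text{ on }K,\qquad\int V_Nh\,d\omega=\theta_N\cdot\gamma(h)\ \text{ for }h\in\cH.
\ee
The choice $h=1$ shows that $\widehat V_N(\infty)=0$. By the reflection principle applied to $\widehat V_N-\operatorname{Re}V_N$, we have $\widehat V_N(z)=\int\log|z-t|\,d\sigma(t)$ for a signed measure $\sigma$ on $K$ with mass zero and density $O(|R|^{-1/2})$. Then $\int V_Nh\,d\omega=\sum_\ell\sigma([a_\ell,b_\ell])\gamma_\ell(h)$. By \eqref{VN} and \eqref{Coercive}, the masses $\sigma([a_\ell,b_\ell])$ are the entries of $\theta_N$.

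Thus $\mu=N\omega+\sigma$ gives each interval an integer mass $k_\ell$, which is positive for large $N$. The function
\[
A(z)=\exp\int\log(z-t)\,d\mu(t)
\]
is single-valued in $\bC\setminus K$ and behaves like $z^N$ at infinity. Its boundary values on $K$ are $\cp(K)^Ne^{V_N(x)}e^{\pm\imath\pi\mu([x,1])}$. The function $B=\cp(K)^{2N}e^{2V_N}/A$ has the same boundary values with the two sides exchanged, so $A+B$ is analytic across $K$. Let $\Gamma$ be a fixed system of contours closely surrounding the intervals. The polynomial part $P$ of $A$ at infinity is real and monic of degree $N$, and for $x\in K$,
\[
P(x)=\frac1{2\pi\imath}\oint_\Gamma\frac{A(z)}{z-x}dz=(A+B)(x)-\frac1{2\pi\imath}\oint_\Gamma\frac{B(z)}{z-x}dz.
\]
On $\Gamma$, we have $|B|\le C\cp(K)^Ne^{-Ng}$. Therefore, uniformly on $K$,
\[
P(x)=\cp(K)^N\Big(2e^{V_N(x)}\cos\big(\pi\mu([x,1])\big)+o(1)\Big).
\]
The continuous function $\mu([x,1])$ has integer values at $a_\ell$ and $b_\ell$, which differ by $k_\ell$. So $P$ changes sign at least $k_\ell$ times on $[a_\ell,b_\ell]$, and all its roots lie in $K$. We conclude by using \eqref{VN} and letting $\eps\to0$.
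\end{proof}

In the rest of the article, $\theta_N\in\Theta_N$ is the vector obtained when $k_\ell$ is the number of roots of $\cR_N$ in $[a_\ell,b_\ell]$.

\begin{thm}\label{ThmNorm}
For $K$ as in \eqref{K} and any continuous positive weight $w$, as $N\to\infty$,
\be
r_N^{K,w}=(2+o(1))\cp(K)^N\exp\Big(\min_{\theta\in\Theta_N}E(\theta)\Big).
\ee
Moreover, the vectors $\theta_N$ are bounded, and $E(\theta_N)=\min_{\Theta_N}E+o(1)$.
\end{thm}

\begin{proof}
Put $W_N=\log(r_N/\cp(K)^N)$. Each $\Theta_N$ meets $[-1,1]^L$, so the minimizers of $E$ on $\Theta_N$ stay bounded. Applying Proposition \ref{PropUp} to convergent subsequences of them, we get
\be\label{Up}
W_N\le\log2+\min_{\Theta_N}E+o(1).
\ee
Consider the nonnegative measure $d\nu_N=\log(r_Nw/|\cR_N|)\,d\omega$. Since the roots of $\cR_N$ lie in $K$, we have $\int\log|\cR_N|\,d\omega_\lambda=\sum k_\ell\gamma_\ell(\lambda)$. With \eqref{Fub}, this gives
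\be\label{Id}
0\le\int h_\lambda\,d\nu_N=W_N-E_\lambda(\theta_N),\qquad\lambda\in\Lambda.
\ee
Thus $E(\theta_N)\le W_N\le C$. It follows that $\theta_N$ and $W_N$ are bounded, and so is the mass of $\nu_N$, as the choice $\lambda=c$ shows. It suffices to prove the theorem along any subsequence on which
\be\label{Sub}
\theta_N\to\theta,\qquad W_N\to W,\qquad\nu_N\to\nu\ \text{ in the weak-star topology}.
\ee

Let $\Pi(z,x)$ be the density with respect to $\omega$ of the harmonic measure at $z$. It is continuous on $(\overline\bC\setminus K)\times K$. As $\cR_N$ has no roots off $K$,
\be\label{v}
v_N(z):=\log\frac{r_N}{|\cR_N(z)|}+Ng(z)+\widehat{\log w}(z)=\int\Pi(z,x)\,d\nu_N(x).
\ee
These nonnegative harmonic functions converge locally uniformly to $v=\int\Pi(\cdot,x)\,d\nu(x)$.

Let us show that $v\ge\log2$. Given $\eps>0$, take a polynomial $\tilde w$ with $w\le\tilde w\le e^\eps w$ on $K$, and form the subharmonic function
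\[
U(z)=\frac1\pi\int_0^\pi\log\Big|\frac{2\cR_N(z)}{r_N}-2\tilde w(z)\cos t\Big|\,dt.
\]
Recall that $\frac1\pi\int_0^\pi\log|2u-2\cos t|\,dt=\log|\varphi|$, where $2u=\varphi+1/\varphi$ and $|\varphi|\ge1$. Hence $U=\log\tilde w$ on $K$, and $2|\cR_N|/r_N\le e^U+|\tilde w|$ everywhere. For $N>\deg\tilde w$, the maximum principle gives $U\le Ng+\widehat{\log w}+\eps$. It follows that $2e^{-v_N}\le e^\eps+o(1)$ at each point of $\bC\setminus K$, as required.

After the slits are opened by a conformal map, $v-\log2$ becomes the Poisson integral of the measure $\tau:=\nu-(\log2)\,\omega$, shared equally between the two sides of $K$. A measure with a nonnegative Poisson integral is nonnegative, so $\tau\ge0$. Passing to the limit in \eqref{Id} now gives $W\ge\log2+E(\theta)$. Together with \eqref{Up} and $\min_{\Theta_N}E\le E(\theta_N)$, this proves the theorem.
\end{proof}

The proof also locates the measure $\tau$. Since $W=\log2+E(\theta)$, identity \eqref{Id} becomes
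\be\label{tau}
\int h_\lambda\,d\tau=E(\theta)-E_\lambda(\theta),\qquad\lambda\in\Lambda.
\ee
The right-hand side vanishes at a maximizer $\lambda^*$ in \eqref{E}. So any nonnegative measure on $K$ solving \eqref{tau} is carried by the zeros of $h_{\lambda^*}$ in $K$, that is, by at most one endpoint of each gap. The evaluations at these points are linearly independent on $\cH$, so $\tau$ is the only nonnegative solution.

\section{Roots of restricted Chebyshev polynomials}\label{SecRoots}

It remains to identify the atoms of $\tau$. For an endpoint $e\in\{a_1,b_1,\ldots,a_L,b_L\}$, let $m_N(e)\ge0$ be its multiplicity as a root of $\cR_N$.

\begin{prop}\label{PropMult}
Along any subsequence satisfying \eqref{Sub}, one has $m_N(e)^2/N\to\tau(\{e\})$ for every endpoint $e$.
\end{prop}

\begin{proof}
By symmetry, assume that $e=b_\ell$. Write $m=m_N(e)$ and $p_N=\log(|\cR_N|/r_N)$.

\emph{Equioscillation.} Factor $\cR_N=Q_0Q$, where the monic polynomial $Q_0$ collects the roots at all endpoints. The roots of $Q$ are simple, since replacing a factor $(x-\xi)^2$ by $(x-\xi)^2-\eta^2$ with $\eta$ small would lower the norm. Hence all small real monic perturbations of $Q$ have their roots in $K$. By convexity, $Q$ minimizes $\|Q_0Q/w\|_K$ among all real monic polynomials of its degree. By the alternation theorem, $|\cR_N|=r_Nw$ at some point of $K$ between any two consecutive roots of $Q$.

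Let $\xi_1<\cdots<\xi_n$ be the roots in $(a_\ell,b_\ell)$, and choose such points $x_k\in(\xi_k,\xi_{k+1})$. On $J_k=[x_{k-1},x_k]$, $k=2:n-1$, the function $\log|\cR_N(x)/(x-\xi_k)|$ is concave. Therefore
\be\label{psi}
-p_N(x)\le C+\psi_N(x),\qquad\psi_N(x):=\log\frac{|J_k|}{|x-\xi_k|},\qquad x\in J_k.
\ee
Note that $\psi_N\ge0$ and $\int\psi_N^6\,dx\le C$. By \eqref{v}, $N^{-1}\log|\cR_N|\to g+\log\cp(K)$ off $K$, so the normalized counting measures of the roots converge to $\omega$. In particular, $x_1\to a_\ell$ and $x^*:=x_{n-1}\to e$.

\emph{Local coordinates.} The function $\zeta(z)=(\int_e^zq/\sqrt R)^2$ is conformal near $e$. We use it as the variable, in a fixed small disk $|\zeta|<4\rho^2$. There, $g=\operatorname{Re}\sqrt\zeta$, and $K$ consists of the points $\zeta=-t^2$, $t\ge0$, with $d\omega=dt/\pi$. In the variable $\sqrt\zeta$, the domain is locally a half-plane, and a point of $K$ corresponds to the two points $\pm\imath t$. Hence $\Pi(\eps^2,-t^2)=2\eps/(\eps^2+t^2)+O(1)$ for $t\le\rho$ as $\eps\to0^+$, while $\Pi(\eps^2,\cdot)$ stays bounded on the rest of $K$. By dominated convergence,
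\be\label{Atom}
\lim_{\eps\to0^+}\eps\,v(\eps^2)=2\nu(\{e\})=2\tau(\{e\}).
\ee

For small $\delta>0$, we also use the variable $S=\sqrt{\zeta+\delta^2}$ in the half-disk $D=\{|S|<\rho,\ \operatorname{Re}S>0\}$. The diameter of $D$ corresponds to a part of $K$, and $e$ corresponds to $S=\delta$. Put $B_\delta(S)=\log|(S+\delta)/(S-\delta)|$, which is nonnegative in $D$ and zero on the diameter. The point $\zeta=\eps^2$ corresponds to $S_\eps=\sqrt{\eps^2+\delta^2}$, where
\be\label{Seps}
B_\delta(S_\eps)=2\operatorname{arsinh}(\delta/\eps),\qquad S_\eps-\eps=\frac{\delta^2}{S_\eps+\eps}.
\ee
Below, $\eps<\rho/4$ is fixed while $N\to\infty$, and $C$ depends on neither $\eps$ nor $N$.

\emph{Upper bound on the multiplicity.} Suppose that $0<\alpha<\limsup m^2/N$. Along a further subsequence, $m':=\lfloor\sqrt{\alpha N}\rfloor\le m$. Take $\delta=2m'/N$. The function
\[
p_N-N\operatorname{Re}S+m'B_\delta(S)
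\]
is subharmonic in $D$. On the diameter, it is at most $\max\log w$. On the arc, it is at most $C$, because $p_N\le N\operatorname{Re}\sqrt\zeta+C$ by \eqref{v}, $\operatorname{Re}\sqrt\zeta\le\operatorname{Re}S$, and $m'B_\delta=O(m'\delta)=O(1)$. So it is at most $C$ at $S_\eps$, which means that
\[
v_N(\eps^2)\ge m'B_\delta(S_\eps)-N(S_\eps-\eps)-C.
\]
By \eqref{Seps}, the right-hand side tends to $2\alpha/\eps-C$. Then \eqref{Atom} gives $\tau(\{e\})\ge\alpha$. Thus $\limsup m^2/N\le\tau(\{e\})$.

\emph{Lower bound on the multiplicity.} This time, define $\delta$ by $\zeta(x^*)=-\delta^2$, so that $\delta\to0$. Apart from $e$, the only root of $\cR_N$ in $D$ is $\xi_n$, located at some $S=\delta'\in(0,\delta)$. Hence
\[
u=N\operatorname{Re}S-p_N-mB_\delta(S)-B_{\delta'}(S)
\]
is harmonic in $D$. Its only singularities on $\partial D$ are finitely many logarithmic ones, so it is the Poisson integral of its boundary values.

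On the diameter $S=\imath t$, we have $u\le C+\psi_N$ by \eqref{psi}. Here $dt$ is comparable to $|x-x^*|^{-1/2}dx$, so H\"older's inequality gives $\int\psi_N^2\,dt\le C$. The density on the diameter of the harmonic measure at $S_\eps$ is at most the Poisson kernel of the half-plane, whose $L_2$-norm is $O(\eps^{-1/2})$. So the diameter contributes at most $C\eps^{-1/2}$ to $u(S_\eps)$.

On the arc, $|S-\sqrt\zeta|\le C\delta^2$ and $\operatorname{Re}S\le C\operatorname{Re}\sqrt\zeta$. Harnack's inequality in the half-disk of radius $2\rho$ of the variable $\sqrt\zeta$ gives $v_N\le C/\operatorname{Re}\sqrt\zeta$ there. By \eqref{v}, it follows that $u\le CN\delta^2+C/\operatorname{Re}S$ on the arc. The density of the harmonic measure on the arc is $O(\operatorname{Re}S)$. Altogether, $u(S_\eps)\le CN\delta^2+C\eps^{-1/2}$.

Returning to $v_N$, and using \eqref{Seps} and $B_{\delta'}(S_\eps)\to0$, we find for small $\eps$ that
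\[
\eps\,v_N(\eps^2)\le2m\delta-\Big(\frac12-C\eps-o(1)\Big)N\delta^2+C\sqrt\eps\le\frac{m^2/N}{\frac12-C\eps-o(1)}+C\sqrt\eps.
\]
We let $N\to\infty$ and then $\eps\to0$. By \eqref{Atom}, $\tau(\{e\})\le\liminf m^2/N$.
\end{proof}

We can now describe the restricted Chebyshev polynomials themselves.

\begin{thm}\label{ThmRoots}
Let $K$ be as in \eqref{K}, let $w$ be continuous and positive, and let $\cR_N$ be any restricted Chebyshev polynomials. As $N\to\infty$, uniformly for $z$ bounded away from $K$,
\be\label{SW}
|\cR_N(z)|=\frac{r_N}2\exp\Big(Ng(z)+\widehat{\log w}(z)-\sum_e\frac{m_N(e)^2}N\,\Pi(z,e)+o(1)\Big).
\ee
Along any subsequence on which $\theta_N\to\theta$, the numbers $m_N(e)^2/N$ converge to the unique nonnegative solution $(\tau_e)$ of
\be\label{System}
\sum_e\tau_e\prod_{j=1}^{L-1}\frac{e-\lambda_j}{e-c_j}=E(\theta)-E_\lambda(\theta)\qquad\text{for all }\lambda\in\Lambda.
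\ee
Moreover, $m_N(\pm1)=o(\sqrt N)$ and $\min\{m_N(b_j),m_N(a_{j+1})\}=o(\sqrt N)$ for $j=1:L-1$.
\end{thm}

\begin{proof}
Every sequence of degrees has a subsequence satisfying \eqref{Sub}, so it is enough to argue along such a subsequence. We saw after \eqref{tau} that $\tau$ is carried by at most one endpoint of each gap, and that its masses are the only nonnegative solution of \eqref{System}. Proposition \ref{PropMult} identifies these masses with the limits of $m_N(e)^2/N$. Finally, $v_N\to\log2+\sum_e\tau_e\Pi(\cdot,e)$, which is \eqref{SW} in view of \eqref{v}.
\end{proof}

The function $\exp(-\sum_e\tau_e\Pi(\cdot,e))$ is the modulus of a multivalued singular inner function on $\overline\bC\setminus K$. When $w=1$, the choice $\lambda=c$ in \eqref{System} gives $\sum_em_N(e)^2/N=E(\theta_N)+o(1)$, and \eqref{Main2} follows from Theorem \ref{ThmNorm}. In this case, $E(\theta)$ is comparable to $|\theta|$ by \eqref{Coercive}. So $\cR_N$ has a root with multiplicity of order $\sqrt N$ whenever the vector $(N\omega([a_\ell,b_\ell]))_\ell$ stays away from $\bZ^L$. For $L\ge2$, this happens for at least one of any two consecutive large degrees.

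\begin{ex}
Let $K=[-1,-a]\cup[a,1]$ and $w=1$, and put
\[
\mathbf K(a)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-a^2t^2)}}.
\]
Integrating the Cauchy transform of $\omega_\lambda$ across the gap gives $\gamma_2(\lambda)-\gamma_1(\lambda)=2\lambda\mathbf K(a)$. Hence $E(\theta)=2a\mathbf K(a)|\theta_1|$. For odd $N$, the minimum over $\Theta_N$ is attained at $|\theta_1|=1/2$. Along the odd degrees, we thus have
\[
\frac{r_N^K}{\cp(K)^N}\longrightarrow2e^{a\mathbf K(a)},
\]
and one of the points $\pm a$ is a root of $\cR_N^K$ with multiplicity $(1+o(1))\sqrt{a\mathbf K(a)N}$. Since
\[
a\mathbf K(a)>\int_0^1\frac{a\,dt}{1-a^2t^2}=\operatorname{artanh}(a)=G_\infty,
\]
inequality \eqref{TW} fails for restricted Chebyshev polynomials on every such set.
\end{ex}

\end{document}
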